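\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Differential Privacy for\\ Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained on personal records can leak those records, and differential privacy limits this leakage. Li, Chen, Liu and Carin gave a step size bound under which stochastic gradient Langevin dynamics (SGLD) is private with no noise beyond its own. Their proof imports a moment bound for the subsampled Gaussian mechanism, and that bound contains most of the difficulty. We give a short, self-contained proof. Its core is a closed-form moment bound, valid for every sampling rate, noise level and order, which follows from one integration by parts, the AM--GM inequality and a translation. Two of the three original step size conditions become unnecessary, and the constants are explicit. They are absolute when $\epsilon=O(\log(1/\delta))$, which is the range the original argument covers with absolute constants. We show that no absolute constants work for all $(\epsilon,\delta)$.
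\end{abstract}

\section{Introduction}

Bayesian models are often fitted to sensitive data, and the posterior samples they release carry information about individual records. Differential privacy (DP) \citep{dwork06} bounds how much any one record can affect such a release.

SGLD \citep{welling11} is a natural candidate for a private sampler, since each update reads only a random minibatch and then adds Gaussian noise. \citet{wang15} proved that it is private when the step sizes are very small. \citet[Theorem~3]{li17} allowed larger step sizes, decreasing as $t^{-1/3}$, by using the moments accountant of \citet{abadi16}.

The hard part of that method is to show that one update with sampling rate $q$ has privacy cost of order $q^2$. The proofs known to us expand a moment of the likelihood ratio and estimate the terms, or split its integral into a bulk and a tail. Several also need a second argument to exchange the two datasets. Section~\ref{sec:related} reviews them.

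In this paper we move the two output distributions apart continuously, and bound the derivative of the moment by a multiple of the moment itself. The argument has no expansion, no truncation and no cases. It works directly in any dimension and treats the two datasets alike. From it we prove the theorem of \citet{li17} without quoting any result on privacy or on R\'enyi divergence. The complete proof is in Sections~\ref{app:lemma} and~\ref{app:main} of the supplementary material (SM).

\section{Preliminaries}

We write $X=(d_1,\dots,d_N)$ for a dataset, $\theta\in\mathbb{R}^r$ for the model parameter, and $\|\cdot\|$ for the Euclidean norm. The density of $\mathcal{N}(a,I)$ is $\varphi_a$, and $\varphi=\varphi_0$. Throughout, $\epsilon>0$ and $0<\delta<1$.

\subsection{Differential Privacy}

\begin{definition}[Adjacent Datasets]
Datasets $X$ and $X'$ of size $N$ are adjacent if $X'$ is obtained from $X$ by replacing one record.
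\end{definition}

\begin{definition}[Differential Privacy]
A randomized mechanism $\mathcal{M}$ is $(\epsilon,\delta)$-DP if, for all adjacent $X,X'$ and all measurable sets $S$,
\begin{equation}\label{eq:dp}
\Pr(\mathcal{M}(X)\in S)\le e^{\epsilon}\Pr(\mathcal{M}(X')\in S)+\delta .
\end{equation}
\end{definition}

\subsection{Moments Accountant Method}

If a mechanism has output densities $P$ and $Q$ on adjacent datasets, its privacy loss is $\log(P/Q)$. The method of \citet{abadi16} bounds the moment $\int P\,(P/Q)^\lambda$ for each update, multiplies these bounds, and applies Markov's inequality. We keep this outline and replace their one-step estimate by the following one.

\begin{lemma}\label{lem:moment}
Let $q\in[0,1]$ and $\lambda>0$, and let $a,b\in\mathbb{R}^r$ have norm at most $\mu$. The densities $P=(1-q)\varphi+q\varphi_a$ and $Q=(1-q)\varphi+q\varphi_b$ satisfy
\[
\log\int P\Big(\frac PQ\Big)^{\lambda}\;\le\;\frac{\lambda q^2}{2}\Big(e^{4(\lambda+1)\mu^2}-1\Big).
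\]
\end{lemma}

\begin{proof}
See Section~\ref{app:lemma} of the SM.
\end{proof}

\subsection{Stochastic Gradient Langevin Dynamics}

We study Algorithm~1 of \citet{li17}. Its parameters are a minibatch size $\tau$, the sampling rate $q=\tau/N$, a clipping level $L$, and positive step sizes $\eta_1,\dots,\eta_T$. Starting from a point $\theta_1$ that does not depend on the data, it computes
\begin{equation}\label{eq:sgld}
\theta_{t+1}=\theta_t-\eta_t\Big(w(\theta_t)+\frac1\tau\sum_{j\in J_t}g(\theta_t,d_j)\Big)+z_t,
\qquad z_t\sim\mathcal{N}\Big(0,\frac{\eta_t}{N}I\Big).
\end{equation}
Here $w$ is the gradient term of the prior, and $g(\theta,d)$ is the clipped gradient for record $d$. We use only that these maps are measurable, that $w$ does not depend on the data, and that $\|g\|\le L$.

All minibatches and noise vectors are independent. The minibatch $J_t$ may contain each index independently with probability $q$, or it may be a uniform subset of size $\tau$. Our results cover both schemes. The output is the whole trajectory $(\theta_1,\dots,\theta_{T+1})$, so the guarantees also hold when burn-in samples are discarded.

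\section{Privacy Analysis for Stochastic Gradient Langevin Dynamics}

We first give the step size bounds, for decreasing and then for fixed step sizes. We then determine in what sense the constants in them can be absolute.

\subsection{Step size bounds}

Theorem~3 of \citet{li17} concerns step sizes that decrease at the rate $O(t^{-1/3})$. It asserts that there are $c_1,c_2>0$ such that \eqref{eq:sgld} is $(\epsilon,\delta)$-DP whenever $\epsilon<c_1q^2T^{2/3}$ and, for all $t\le T$,
\[
\text{(C1)}\ \ \eta_t\le\frac{N}{L^2},\qquad
\text{(C2)}\ \ \eta_t>\frac{q^2N}{256L^2},\qquad
\text{(C3)}\ \ \eta_t<\frac{\epsilon^2N\,t^{-1/3}}{c_2^2L^2T^{2/3}\log(1/\delta)} .
\]
We prove this with $c_1=1$, using (C3) alone.

\begin{theorem}\label{thm:main}
Let $\epsilon\le q^2T^{2/3}$, and let
\begin{equation}\label{eq:c2}
c_2^2\ \ge\ 32\Big(2+\frac{\epsilon}{\log(1/\delta)}\Big).
\end{equation}
For all step sizes satisfying {\rm(C3)}, the algorithm \eqref{eq:sgld} is $(\epsilon,\delta)$-DP. In particular, $c_2=10$ suffices whenever $\epsilon\le\log(1/\delta)$.
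\end{theorem}

\begin{proof}
See Section~\ref{app:main} of the SM.
\end{proof}

\begin{remark}
Conditions {\rm(C1)} and {\rm(C2)} were introduced to meet the hypotheses of the moment bound of \citet{abadi16}. They disappear here because Lemma~\ref{lem:moment} has no such hypotheses.
\end{remark}

The same proof gives the result for a fixed step size, Theorem~4 of \citet{li17}.

\begin{theorem}\label{thm:fixed}
Let $\epsilon\le q^2T$, and let $c_2$ satisfy \eqref{eq:c2}. If $\eta_t=\eta<\epsilon^2N/(c_2^2L^2T\log(1/\delta))$ for all $t$, then \eqref{eq:sgld} is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
See Section~\ref{app:fixed} of the SM.
\end{proof}

\subsection{Dependence of the constants}

The term $\epsilon/\log(1/\delta)$ in \eqref{eq:c2} does not weaken the original result. \citet[Section~4.1]{li17} allow $c_2$ to depend on $(N,T,\epsilon,\delta,L)$, and their proof needs a dependence of the same order as ours. Indeed, their Appendix~A requires an integer $\lambda\ge1$ with
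\[
\sum_{t=1}^T\frac{t^{-1/3}q^2\lambda^2}{\tilde\eta^2}\le\frac{\lambda\epsilon}{2},
\qquad\text{where}\quad
\tilde\eta^2=\frac{c_2^2q^2T^{2/3}\log(1/\delta)}{\epsilon^2}.
\]
Since $\sum_t t^{-1/3}\ge T^{2/3}$, this forces $c_2^2\ge2\epsilon/\log(1/\delta)$. So on any range of parameters where their argument gives an absolute $c_2$, Theorem~\ref{thm:main} gives one too.

If their statement is read as promising absolute constants for all $(\epsilon,\delta)$, it is false, even with (C1) and (C2) in force.

\begin{proposition}\label{prop:lower}
Fix any $c_1,c_2>0$. In each of the following settings there is an instance of \eqref{eq:sgld} that satisfies $\epsilon<c_1q^2T^{2/3}$ and {\rm(C1)--(C3)} but is not $(\epsilon,\delta)$-DP:
\begin{enumerate}
\item[(a)] $\eta_t\propto t^{-1/3}$, for a suitable $\delta\in(0,1)$;
\item[(b)] $\eta_t\propto(T+t)^{-1/3}$, for any prescribed $\delta\in(0,1)$.
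\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{app:lower} of the SM.
\end{proof}

\begin{remark}
One reading remains, in which $\eta_t=\eta_1t^{-1/3}$ exactly and $\delta$ is bounded away from $1$. Absolute constants then exist for a trivial reason. Condition {\rm(C1)} at $t=1$ and {\rm(C2)} at $t=T$ give $q^2T^{1/3}<256$. Conditions {\rm(C2)} and {\rm(C3)} at $t=T$, with $\epsilon<c_1q^2T^{2/3}$, then give
\[
c_2^2\log(1/\delta)<\frac{256\,\epsilon^2}{q^2T}<256\,c_1^2q^2T^{1/3}<(256\,c_1)^2 .
\]
For large $c_2/c_1$ the hypotheses are therefore contradictory. In contrast, the step size condition of Theorem~\ref{thm:main} can always be met.
\end{remark}

\section{Related Work}\label{sec:related}

The closest works are the proofs of moment bounds for the subsampled Gaussian mechanism. \citet[Lemma~3]{abadi16}, on which \citet{li17} rely, use a binomial expansion and estimate its higher terms. Closed-form bounds were given by \citet{bun18} and \citet{mironov19}. The latter treat the addition or removal of a record. They reduce to one dimension, prove a comparison theorem for the two directions of the divergence, split the integral, and bound the tail in three cases. Their bound assumes $q\le1/5$, $\mu\le1/4$ and two constraints on the order. \citet{wang19}, \citet{zhu19} and \citet{steinke22} treat general mechanisms through binomial expansions. For replacement of a record, \citet{birrell24} use a Taylor expansion in $q$ with an explicit remainder, and \citet{bok26} characterizes the worst pair of mixtures for minibatches of fixed size.

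Lemma~\ref{lem:moment} needs none of these steps, but it does not supersede these results. They can be sharper numerically, and for small $q$ some of them remain useful up to orders $\lambda$ of about $\mu^{-2}\log(1/q)$. Our bound is $O(\lambda(\lambda+1)q^2\mu^2)$ when $(\lambda+1)\mu^2=O(1)$, which is all that Theorem~\ref{thm:main} requires.

Several ingredients of our proof are known. The multiplication of moments and the tail bound are those of \citet{abadi16}. Conditioning on the rest of the minibatch is standard; see \citet{balle18}, \citet{mironov19} and \citet{birrell24}. Identity~\eqref{eq:derivative} is a rescaled form of the de Bruijn identity for R\'enyi divergence under heat flow \citep{vempala19}. Heat flow arguments were applied to privacy by \citet{balle19}, \citet{chourasia21} and \citet{ye22}. The step we have not seen elsewhere is \eqref{eq:self}, which extracts the factor $q^2$ from that identity and turns it into a differential inequality. Finally, Proposition~\ref{prop:lower} is an analogue for SGLD of the failure of the classical Gaussian noise calibration at large $\epsilon$ \citep{ballewang18}.

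\section{Conclusion}

The step size bounds of \citet{li17} follow from one differential inequality for a pair of Gaussian mixtures. The proof gives explicit constants, covers both common minibatch schemes, and needs only an upper bound on the step sizes.

\begin{thebibliography}{99}

\bibitem[Abadi et~al.(2016)]{abadi16}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang.
Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem[Balle and Wang(2018)]{ballewang18}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.

\bibitem[Balle et~al.(2018)]{balle18}
B.~Balle, G.~Barthe, and M.~Gaboardi.
Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.

\bibitem[Balle et~al.(2019)]{balle19}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek.
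Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.

\bibitem[Birrell et~al.(2024)]{birrell24}
J.~Birrell, R.~Ebrahimi, R.~Behnia, and J.~Pacheco.
Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456, 2024.

\bibitem[Bok(2026)]{bok26}
J.~Bok.
Can R\'enyi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.

\bibitem[Bun et~al.(2018)]{bun18}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke.
Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem[Chourasia et~al.(2021)]{chourasia21}
R.~Chourasia, J.~Ye, and R.~Shokri.
Differential privacy dynamics of Langevin diffusion and noisy gradient descent. arXiv:2102.05855, 2021.

\bibitem[Dwork et~al.(2006)]{dwork06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

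\bibitem[Li et~al.(2017)]{li17}
B.~Li, C.~Chen, H.~Liu, and L.~Carin.
On connecting stochastic gradient MCMC and differential privacy. arXiv:1712.09097, version of December 2017.

\bibitem[Mironov et~al.(2019)]{mironov19}
I.~Mironov, K.~Talwar, and L.~Zhang.
R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem[Steinke(2022)]{steinke22}
T.~Steinke.
Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597, 2022.

\bibitem[Vempala and Wibisono(2019)]{vempala19}
S.~Vempala and A.~Wibisono.
Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem[Wang et~al.(2015)]{wang15}
Y.-X. Wang, S.~Fienberg, and A.~Smola.
Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In \emph{ICML}, 2015.

\bibitem[Wang et~al.(2019)]{wang19}
Y.-X. Wang, B.~Balle, and S.~Kasiviswanathan.
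Subsampled R\'enyi differential privacy and analytical moments accountant. In \emph{AISTATS}, 2019.

\bibitem[Welling and Teh(2011)]{welling11}
M.~Welling and Y.~W. Teh.
Bayesian learning via stochastic gradient Langevin dynamics. In \emph{ICML}, 2011.

\bibitem[Ye and Shokri(2022)]{ye22}
J.~Ye and R.~Shokri.
Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363, 2022.

\bibitem[Zhu and Wang(2019)]{zhu19}
Y.~Zhu and Y.-X. Wang.
Poisson subsampled R\'enyi differential privacy. In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:lemma}

For $s\in[0,1]$, let
\[
P=(1-q)\varphi+q\varphi_{sa},\qquad Q=(1-q)\varphi+q\varphi_{sb},\qquad f=P/Q,\qquad H=Pf^{\lambda}=Qf^{\lambda+1},
\]
and put $M(s)=\int H$. Then $M(0)=1$, and we must bound $\log M(1)$.

We first compute $M'$. The vector fields $u=(q\varphi_{sa}/P)\,a$ and $v=(q\varphi_{sb}/Q)\,b$ have norm at most $\mu$. Direct differentiation gives
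\[
\partial_sP=-\operatorname{div}(Pu),\qquad \nabla\log(P/\varphi)=su,
\]
and the same identities hold for $Q$ and $v$. In particular $\nabla\log f=s(u-v)$. Since $\partial_sH=(\lambda+1)f^\lambda\,\partial_sP-\lambda f^{\lambda+1}\,\partial_sQ$, integration by parts yields
\begin{equation}\label{eq:derivative}
M'(s)=(\lambda+1)\int Pu\cdot\nabla (f^{\lambda})-\lambda\int Qv\cdot\nabla (f^{\lambda+1})
=\lambda(\lambda+1)\,s\int H\,\|u-v\|^2 .
\end{equation}
All integrands and boundary terms here are $O(e^{C\|x\|-\|x\|^2/2})$ for some $C$, uniformly in $s$. This justifies differentiating under the integral and integrating by parts.

Next we bound the last integral in terms of $M$. The weighted AM--GM inequality gives $P\ge\varphi^{1-q}\varphi_{sa}^{\,q}$, so $\|u\|\le q\mu\,(\varphi_{sa}/\varphi)^{1-q}$. With $\beta=2(1-q)\in[0,2]$, completing the square gives
\[
\varphi\,\|u\|^2\le q^2\mu^2\,\varphi\,(\varphi_{sa}/\varphi)^{\beta}
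=q^2\mu^2e^{\beta(\beta-1)s^2\|a\|^2/2}\,\varphi_{\beta sa}
\le q^2\mu^2e^{s^2\mu^2}\varphi_{\beta sa}.
\]
The function $h=H/\varphi=(P/\varphi)^{\lambda+1}(Q/\varphi)^{-\lambda}$ satisfies
\[
\|\nabla\log h\|=s\,\|(\lambda+1)u-\lambda v\|\le(2\lambda+1)s\mu .
\]
As $\|\beta sa\|\le2s\mu$, it follows that $h(x+\beta sa)\le e^{(4\lambda+2)s^2\mu^2}h(x)$. Therefore
\begin{equation}\label{eq:self}
\int H\,\|u\|^2\le q^2\mu^2e^{s^2\mu^2}\int h(x+\beta sa)\,\varphi(x)\,dx
\le q^2\mu^2e^{4(\lambda+1)s^2\mu^2}M(s).
\end{equation}
The same argument with $b$ in place of $a$ gives \eqref{eq:self} for $v$. Substituting $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$ in \eqref{eq:derivative}, we obtain
\[
(\log M)'(s)\le4\lambda(\lambda+1)q^2\mu^2s\,e^{4(\lambda+1)s^2\mu^2}
=\frac{\lambda q^2}{2}\,\frac{d}{ds}\,e^{4(\lambda+1)s^2\mu^2}.
\]
Integrating over $[0,1]$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

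Let $X$ and $X'$ differ at index $i$. We generate $J_t$ by first drawing disjoint sets $K_t,R_t\subseteq\{1,\dots,N\}\setminus\{i\}$. An independent coin then selects $J_t=K_t\cup\{i\}$ with probability $q$, and $J_t=K_t\cup R_t$ otherwise. For independent sampling, or if $\tau=N$, the set $K_t$ contains each other index independently with probability $q$, and $R_t$ is empty. For a fixed size $\tau<N$, the set $K_t$ is a uniform subset of size $\tau-1$, and $R_t$ consists of one further uniform index.

The law of $\theta_1$ and of the pairs $(K_t,R_t)$ does not depend on the data, and \eqref{eq:dp} is preserved by averaging. We may therefore fix all of them.

Given $\theta_t$, let $m$ be the mean of the update \eqref{eq:sgld} with minibatch $K_t\cup R_t$. It is the same for both datasets. The vector $\sqrt{N/\eta_t}\,(\theta_{t+1}-m)$ has density $(1-q)\varphi+q\varphi_a$ under $X$ and $(1-q)\varphi+q\varphi_b$ under $X'$, where
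\[
a=\frac{\sqrt{N\eta_t}}{\tau}\Big(\sum_{j\in R_t}g(\theta_t,d_j)-g(\theta_t,d_i)\Big)
\]
and $b$ has $d_i'$ in place of $d_i$. Thus $\|a\|^2,\|b\|^2\le\mu_t^2:=4L^2\eta_t/(q^2N)$. The moment in Lemma~\ref{lem:moment} is unchanged by a common affine change of variables. So the lemma applies to the two transition densities, uniformly in $\theta_t$.

Let $p$ and $p'$ be the densities of $(\theta_2,\dots,\theta_{T+1})$ under $X$ and $X'$. Each is a product of transition densities. Integrating out $\theta_{T+1},\theta_T,\dots,\theta_2$ in turn gives
\begin{equation}\label{eq:total}
\log\int p\Big(\frac{p}{p'}\Big)^{\lambda}\le\frac{\lambda q^2}{2}\sum_{t=1}^T(e^{y_t}-1),
\qquad y_t:=4(\lambda+1)\mu_t^2 .
\end{equation}
Take $\lambda=2\log(1/\delta)/\epsilon$. Condition \eqref{eq:c2} says that $\lambda+1\le c_2^2\log(1/\delta)/(32\epsilon)$. Together with (C3) and $\epsilon\le q^2T^{2/3}$, this gives
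\begin{equation}\label{eq:yt}
y_t\le\frac{c_2^2L^2\log(1/\delta)}{2\epsilon q^2N}\,\eta_t\le\frac{\epsilon\,t^{-1/3}}{2q^2T^{2/3}}\le\frac12 .
\end{equation}
We have $e^y-1\le\frac43y$ on $[0,\frac12]$, and $\sum_{t\le T}t^{-1/3}\le\frac32T^{2/3}$. Hence the right side of \eqref{eq:total} is at most $\lambda\epsilon/2$. By Markov's inequality, the set $\{p>e^\epsilon p'\}$ has $p$-probability at most $e^{\lambda\epsilon/2-\lambda\epsilon}=\delta$. Outside this set $p\le e^\epsilon p'$, so $\int_Sp\le e^\epsilon\int_Sp'+\delta$ for every measurable $S$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Follow Section~\ref{app:main}. The first inequality in \eqref{eq:yt} now gives $y_t\le\epsilon/(2q^2T)\le1/2$. The right side of \eqref{eq:total} is then at most $\lambda\epsilon/3$, and the last step is unchanged. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

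This section is not used in the proofs above. Take $r=L=1$, any smooth prior, and records in $\{0,1,-1\}$ with likelihood
\[
\Pr(0\mid\theta)=\frac12,\qquad \Pr(\pm1\mid\theta)=\frac{1}{2(1+e^{\mp\theta})}.
\]
The log-likelihoods have derivatives of absolute value at most $1$, so clipping has no effect. We have $g(\theta,0)=0$, and the two nonzero records can be named $d,d'$ so that $g(\theta,d)-g(\theta,d')=1$ for all $\theta$. Let $X=(d,0,\dots,0)$ and $X'=(d',0,\dots,0)$.

Suppose that $q^2N/2\le\eta_t\le N$ for all $t$, which implies (C1) and (C2). From the trajectory one can compute
\[
Y_t=\frac{\tau}{\eta_t}(\theta_t-\theta_{t+1})-\tau w(\theta_t)-\frac q2\big(g(\theta_t,d)+g(\theta_t,d')\big).
\]
Let $B_t$ be the indicator of $1\in J_t$. Under $X$,
\[
Y_t-\frac q2=(B_t-q)\,g(\theta_t,d)-\frac{\tau}{\eta_t}z_t ,
\]
and the Gaussian term has variance $q^2N/\eta_t\le2$. Hoeffding's lemma states that a centered variable $Z$ with values in an interval of length one has $\mathbb{E}e^{\xi Z}\le e^{\xi^2/8}$ for all real $\xi$. Hence
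\[
\mathbb{E}\big[e^{\xi(Y_t-q/2)}\mid\theta_1,\dots,\theta_t\big]\le e^{9\xi^2/8}.
\]
Under $X'$ the same bound holds for $Y_t+q/2$. We multiply over $t$ and apply Markov's inequality with $|\xi|=2q/9$. The event $\{\sum_tY_t>0\}$ then has probability at least $1-e^{-q^2T/18}$ under $X$, and at most $e^{-q^2T/18}$ under $X'$. So $(\epsilon,\delta)$-DP would imply
\begin{equation}\label{eq:necessary}
1-\delta\le(1+e^{\epsilon})\,e^{-q^2T/18}.
\end{equation}
Set $\epsilon=c_1q^2T^{2/3}/2$. If $\delta$ is fixed and $q^2T\to\infty$, then $\epsilon=o(q^2T)$, and \eqref{eq:necessary} eventually fails. It remains to choose such parameters satisfying (C3).

(a) For a large integer $n$, take $T=n^6$, $N=n^2$, $\tau=n$ and $\eta_t=Nt^{-1/3}$. Then $q^2T=n^4$ and $\eta_t\in[q^2N,N]$. Fix $\delta$ by $\log(1/\delta)=c_1^2/(8c_2^2)$. The right side of (C3) equals $2\eta_t$, so (C3) holds.

(b) Take $q=1$ and $\eta_t=N(1+t/T)^{-1/3}\in[N/2,N]$. The right side of (C3) is at least $c_1^2NT^{1/3}/(4c_2^2\log(1/\delta))$, which exceeds $N$ for large $T$. \qed

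\end{document}
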